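# Uniform Rank Aware Recovery and the Threshold at $4k$ Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many Gaussian measurements an efficient algorithm needs in order to recover, with a single measurement matrix, *every* jointly $k$-sparse $n\times r$ matrix whose nonzero rows are in general position. We give a deterministic polynomial time rank aware pursuit that succeeds with $(4+\epsilon)k+O_\epsilon(\frac kr\log\frac{en}k)$ measurements. For $\log n\ll r\ll k$ this is asymptotically $4k$, twice the number needed for identifiability. We then show that the constant 4 marks a threshold. Below it, for a wide range of $n$ and $r$, we construct signals that no test of low coordinate degree detects and on which the existing rank aware pursuits select no correct atom.

**Index Terms:** Multiple measurement vectors, uniform recovery, rank, greedy algorithm, computational threshold.

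## I. Introduction

A central fact of compressed sensing is that one Gaussian matrix $\Phi\in\mathbb R^{m\times n}$ with $m\sim Ck\log(n/k)$ allows all $k$-sparse vectors to be recovered efficiently [1]. Such a guarantee is called uniform. It holds even if the signal is chosen with knowledge of $\Phi$.

In the multiple measurement vector (MMV) problem we observe $Y=\Phi X$, where $X$ has $k$ nonzero rows and rank $r$. For generic $\Phi$, all such $X$ are identifiable exactly when $m\ge 2k-r+1$ [2], [3]. MUSIC attains this bound when $r=k$ [4], and rank aware algorithms were developed to approach it when $r<k$ [3], [5], [6]. Blanchard and Davies [7] showed that two of them succeed with $m\ge Ck(\frac1r\log n+1)$, so a modest rank removes the logarithm. Their theorem concerns one $X$, independent of $\Phi$. The uniform guarantees in [5], [8] use restricted isometry constants bounded away from one, and for $r\le k/2$ these still require $m\gtrsim k\log(n/k)$.

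Our aim is to determine how close efficient uniform recovery can come to the identifiability bound. We prove that

$$m\ge(4+\epsilon)k+C_\epsilon\frac kr\log\frac{en}k$$

measurements suffice for all $X$ in general position simultaneously (Theorem 6). We then give lower bounds matching the constant in the first term (Theorem 10) and the order of the second (Proposition 12). The lower bounds are proved for tests of low coordinate degree and, for the first term, also for greedy pursuits (Corollary 11). For arbitrary polynomial time algorithms they are evidence of hardness rather than a proof.

The constant 4 has appeared before in sufficient conditions, notably in the spherical section condition for $\ell_1$ minimization [9] and in Stojnic's analysis of block sparsity with long blocks [10]. In [10] an unstructured Gaussian matrix acts on all channels together, whereas here every channel is measured by the same matrix.

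## II. Notation and Problem Formulation

The columns of $\Phi$ are $\varphi_1,\dots,\varphi_n$. We write $\Phi_\Omega$ for a column submatrix, $X_{\Omega,:}$ for a row submatrix, and $\Lambda$ for the set of nonzero rows of $X$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|Z\|_{2,1}=\sum_i\|Z_{i,:}\|$.

A matrix is *Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$, and $\mathbb G$ denotes its law. We use the following standard facts [1]. A Gaussian $m\times s$ matrix has expected norm at most $\sqrt m+\sqrt s$. A 1-Lipschitz function of a Gaussian matrix has variance at most 1, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.

Throughout, $r\le k<m<n$. Let $\mathcal X_{k,r}$ be the set of $n\times r$ matrices of rank $r$ with at most $k$ nonzero rows, any $r$ of which are linearly independent. This is the general position assumption of [7]. The task is to recover every $X\in\mathcal X_{k,r}$ from $\Phi$ and $Y=\Phi X$. Measurements are noiseless and arithmetic is exact.

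## III. A Weighted Greedy MMV Algorithm

RA-OMP and RA-ORMP [3] correlate each atom with an orthonormal basis of the residual and commit to the best one. When $X$ may depend on $\Phi$, a single such comparison is unreliable. We therefore make two changes.

The first is to reweight the dictionary until no atom stands out. Suppose $\Phi$ has rank $m$, and let $\Omega$ be the set selected so far. Let the columns of $N$ be a basis of $\operatorname{range}(\Phi_\Omega)^\perp$, and put $\psi_i=N^T\varphi_i$ and $R=N^TY$. For positive weights $(w_i)_{i\notin\Omega}$ define

$$\Sigma=\sum_{i\notin\Omega}w_i\psi_i\psi_i^T,\qquad K=R^T\Sigma^{-1}R,\qquad q_i=K^{-1/2}R^T\Sigma^{-1}\psi_i,\qquad \rho_i=\frac{\|q_i\|^2}r. \tag{1}$$

These are defined whenever $\operatorname{rank}R=r$. The score $\rho_i$ is, up to scale, the squared RA-OMP statistic after whitening by $\Sigma^{-1/2}$. Directly from (1),

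$$\sum_{i\notin\Omega}w_iq_iq_i^T=I_r,\qquad \sum_{i\notin\Omega}w_i\rho_i=1. \tag{2}$$

Moving weight to the highest scoring atom decreases $\log\det K$. This is the vertex direction method from optimal experimental design [11], [12]. A different reweighting underlies M-FOCUSS [13].

The second change is to award the final weights as credit, and to select an atom only when its credit reaches one. This device is borrowed from covering algorithms [14].

We call the result *rank aware weighted pursuit* (RA-WP). It does not need to know $k$.

**Algorithm 1: RA-WP with parameter $\epsilon\in(0,1]$**

1. **Initialization:** $\Omega=\emptyset$, $c=0\in\mathbb R^n$, $\beta=\epsilon^2/32$, $\lambda=\beta^2/(2n)$.
2. **MUSIC test:** let $S=\{i:\varphi_i\in\operatorname{range}[Y,\Phi_\Omega]\}$. If $\operatorname{range}Y\subset\operatorname{range}\Phi_S$, return the matrix equal to $\Phi_S^\dagger Y$ on $S$ and zero elsewhere.
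3. **Reweighting:** let $u$ be the uniform probability vector on $\Omega^c$ and set $w=u$. While $\max_i\rho_i>(1+\beta)^3$, take a maximizing $i$ and set
$$w\leftarrow\frac{w+\lambda e_i+\lambda\beta u}{1+\lambda+\lambda\beta}.$$
4. **Selection:** let $\theta=\min_{i\notin\Omega}(1-c_i)/w_i$ and add $\theta w_i$ to $c_i$ for each $i\notin\Omega$. Set $\Omega=\{i:c_i=1\}$ and go to step 2.

## IV. Uniform MMV Recovery by RA-WP

The success of RA-WP is governed by the following quantity.

**Definition 1** (Spread of the null space)**.** For an integer $L\ge1$, let

$$M_L(\Phi)=\min\Big\{\tfrac1L\|Z\|_{2,1}^2:\ Z\in\mathbb R^{n\times L},\ Z^TZ=I_L,\ \Phi Z=0\Big\},$$

with $M_L(\Phi)=\infty$ if there is no such $Z$.

For $L=1$ this is the spherical section constant, whose best possible order for $n\ge 2m$ is $m/\log(en/m)$, or 1 if that is smaller [9], [15]. The $\ell_{2,1}$ norm of an orthonormal basis is used as a rank aware penalty in [16], with a condition on all subspaces that *meet* the null space. Definition 1 involves only subspaces *contained* in it, and this will let us divide the logarithm by $L$.

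We first show that step 3 terminates and that it puts nearly all of its weight on the support.

**Lemma 1.** *If $\operatorname{rank}R=r$, step 3 stops after at most $2\beta^{-3}n\log n$ updates.*

*Proof:* The function $f(w)=\frac1r\log\det K(w)$ is nonincreasing in each weight, and $f(tw)=f(w)-\log t$. Every probability vector satisfies $w\le nu$, so $f(w)\ge f(u)-\log n$.

The updates preserve $w\ge\beta u/(1+\beta)$. Hence $h=\psi_i^T\Sigma^{-1}\psi_i\le1/w_i\le2n/\beta$, and $\lambda h\le\beta$. By the Sherman–Morrison formula, the chosen index satisfies

$$f(w+\lambda e_i)-f(w)=\frac1r\log\Big(1-\frac{\lambda r\rho_i}{1+\lambda h}\Big)\le-\lambda(1+\beta)^2.$$

Adding $\lambda\beta u$ does not increase $f$, and normalizing increases it by at most $\lambda(1+\beta)$. Each update therefore lowers $f$ by at least $\lambda\beta=\beta^3/(2n)$. □

**Lemma 2.** *Let $L=\lceil\epsilon^2r/8\rceil$ and suppose $M_L(\Phi)>4(1+\epsilon)k$. Suppose also that $\bar\Lambda=\Lambda\cup\Omega$ has at most $(1+\epsilon)k$ elements, that $\Phi_{\bar\Lambda}$ is injective, and that $\operatorname{rank}R=r$. Then at the end of step 3,*

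$$p:=\sum_{i\notin\bar\Lambda}w_i\le\frac\epsilon{1+\epsilon}.$$

*Proof:* For $a\in\mathbb R^r$ and $i\notin\Omega$, set

$$z_i=w_i\langle q_i,a\rangle-(XK^{-1/2}a)_i.$$

By (1), $\sum_{i\notin\Omega}z_i\psi_i=RK^{-1/2}a-RK^{-1/2}a=0$. These entries therefore extend uniquely to a vector $z(a)\in\ker\Phi$, which is linear in $a$. Define the quadratic forms

$$E(a)=\sum_{i\notin\bar\Lambda}w_i\langle q_i,a\rangle^2=\sum_{i\notin\bar\Lambda}\frac{z_i^2}{w_i},\qquad F(a)=\sum_{i\in\Lambda\setminus\Omega}\langle q_i,a\rangle^2.$$

Since $q_i$ is linear in $\psi_i$, we have $\sum_{i\notin\Omega}z_i\langle q_i,a\rangle=0$. Thus

$$E(a)=-\sum_{i\in\Lambda\setminus\Omega}z_i\langle q_i,a\rangle\le\|z(a)\|\,F(a)^{1/2}. \tag{3}$$

Put $\kappa=(1+\epsilon)k$. We claim that $\kappa E-pF$ has at most $L-1$ positive eigenvalues.

Otherwise it is positive definite on a subspace of dimension $L$. For nonzero $a$ in this subspace, $E(a)>0$, so $z(a)\ne0$, and (3) gives $pE(a)\le\kappa\|z(a)\|^2$. Let the columns of $Z\in\mathbb R^{n\times L}$ be an orthonormal basis of the image of the subspace under $a\mapsto z(a)$. Summing over the columns and using Cauchy–Schwarz,

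$$\sum_{i\notin\bar\Lambda}\|Z_{i,:}\|\le\Big(p\sum_{i\notin\bar\Lambda}\frac{\|Z_{i,:}\|^2}{w_i}\Big)^{1/2}\le\sqrt{\kappa L}.$$

Also $\sum_{i\in\bar\Lambda}\|Z_{i,:}\|\le\sqrt{|\bar\Lambda|L}\le\sqrt{\kappa L}$. Hence $M_L(\Phi)\le4\kappa$, a contradiction.

By (2), every eigenvalue of $\kappa E-pF$ is at most $\kappa$, so its trace is at most $\kappa(L-1)$. At the end of step 3 all scores are at most $\bar\rho=1+\epsilon^2/8$. Using (2) again,

$$\operatorname{tr}E\ge r\big(1-\bar\rho(1-p)\big),\qquad\operatorname{tr}F\le rk\bar\rho.$$

Together these give

$$\bar\rho\,p\,\frac\epsilon{1+\epsilon}\le\bar\rho-1+\frac{L-1}r\le\frac{\epsilon^2}4.$$

Therefore $p\le\epsilon(1+\epsilon)/4\le\epsilon/(1+\epsilon)$. □

The two lemmas yield a deterministic guarantee.

**Theorem 3.** *Let $L=\lceil\epsilon^2r/8\rceil$. Suppose that $\Phi$ has rank $m$, that every set of at most $(1+\epsilon)k+1$ of its columns is independent, and that $M_L(\Phi)>4(1+\epsilon)k$. Then RA-WP recovers every $X\in\mathcal X_{k,r}$ in $O(\epsilon^{-6}km^2n^2\log n)$ arithmetic operations.*

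*Proof:* We show by induction that, at each visit to step 2,

$$\sum_{i\notin\Lambda}c_i\le\epsilon\sum_{i\in\Lambda}c_i. \tag{4}$$

This holds initially. Since $0\le c_i\le1$, it implies $|\Omega\setminus\Lambda|\le\epsilon k$, so $|\bar\Lambda|\le(1+\epsilon)k$. The independence assumption then shows that $\Phi_{\bar\Lambda}$ is injective and that $S\subset\bar\Lambda$. Any matrix returned in step 2 is therefore $X$.

If $|\Lambda\setminus\Omega|\le r$, the rows of $X_{\Lambda\setminus\Omega,:}$ are independent. Then $\operatorname{range}[Y,\Phi_\Omega]=\operatorname{range}\Phi_{\bar\Lambda}$ and the algorithm stops.

Otherwise $R=N^T\Phi_{\Lambda\setminus\Omega}X_{\Lambda\setminus\Omega,:}$ has rank $r$, and Lemmas 1 and 2 apply. Step 4 adds credit $\theta p$ outside $\Lambda$ and $\theta(1-p)$ inside it. As $p\le\epsilon(1-p)$, (4) is preserved.

Each pass enlarges $\Omega$, so there are at most $2k+1$ passes. Each update in step 3 costs $O(m^2n)$ operations. □

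It remains to bound $M_L$ for Gaussian matrices. We use Gordon's comparison inequality [17], [18] in the following form. If $\Phi$, $g\in\mathbb R^m$ and $g'\in\mathbb R^n$ are independent and Gaussian, and $\phi$ is continuous on a compact set $\mathcal B$, then

$$\mathbb E\min_{h\in\mathcal B}\big(\|\Phi h\|+\phi(h)\big)\ge\mathbb E\min_{h\in\mathcal B}\big(\|g\|\|h\|-\langle g',h\rangle+\phi(h)\big). \tag{5}$$

**Lemma 4.** *Let $\Phi$ be Gaussian, and fix $v\in[0,\infty)^n$ and $t>0$. With probability at least $1-e^{-t^2/2}$, every $H\in\mathbb R^{n\times L}$ with $\|H\|\le1$ and $\|H_{i,:}\|\le v_i$ for all $i$ satisfies*

$$\sqrt m\,\|H\|_F\le\|\Phi H\|_F+\|v\|_1+10\sqrt L+t. \tag{6}$$

*Proof:* We may assume $v\neq0$ and discard the coordinates where $v_i=0$. Define

$$\|h\|_v^2=\|v\|_1\sum_i\frac{h_i^2}{v_i},\qquad\xi=\max_{\|h\|\le1}\big(\sqrt m\|h\|-\|\Phi h\|-\|h\|_v\big)\ge0.$$

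Every $y$ in the ellipsoid $\mathcal E=\{y:\sum_iv_iy_i^2\le\|v\|_1\}$ satisfies $\langle y,h\rangle\le\|h\|_v$. So (5) gives

$$\mathbb E\xi\le\mathbb E\big|\sqrt m-\|g\|\big|+\mathbb E\operatorname{dist}(g',\mathcal E).$$

The first term is at most $\sqrt2$. For the second, the centered variable $W=\sum_iv_i(g_i'^2-1)$ has $\mathbb EW^4\le15(\mathbb EW^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,

$$\mathbb P\{g'\in\mathcal E\}=\mathbb P\{W\le0\}\ge\frac{(\mathbb E|W|)^2}{4\,\mathbb EW^2}\ge\frac{(\mathbb EW^2)^2}{4\,\mathbb EW^4}\ge\frac1{60}.$$

The distance to $\mathcal E$ thus vanishes with probability at least $1/60$. Its variance is at most 1, so its mean is at most $\sqrt{60}$. Hence $\mathbb E\xi\le10$.

The columns $h_j$ of an admissible $H$ satisfy $\|h_j\|\le1$ and $\sum_j\|h_j\|_v^2\le\|v\|_1^2$. Applying the definition of $\xi$ to each column, and then the triangle inequality in $\mathbb R^L$, gives

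$$\sup_H\big(\sqrt m\|H\|_F-\|\Phi H\|_F\big)\le\|v\|_1+\xi\sqrt L.$$

Since $\|H\|\le1$, the left side is a 1-Lipschitz function of $\Phi$. Gaussian concentration completes the proof. □

The deviation $t$ in (6) does not grow with $L$. This is the source of the gain from rank.

**Theorem 5** (Gaussian null spaces)**.** *For each $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ with the following property. Let $\Phi$ be Gaussian, let $L\ge1$ and $1\le M\le n$ be integers, and let $\delta\in(0,1)$. Then $M_L(\Phi)>M$ with probability at least $1-\delta$, provided*

$$m\ge(1+\epsilon)M+C_\epsilon\Big(1+\frac{M\log(en/M)+\log(1/\delta)}L\Big). \tag{7}$$

*Proof:* Let $\eta\le1/5$ be the reciprocal of an integer, to be chosen in terms of $\epsilon$. Put

$$B=\sqrt{ML},\qquad s=M/\eta^2,\qquad\ell=\lceil\eta L\rceil.$$

Appending Gaussian columns can only decrease $M_L$. At the cost of changing $C_\epsilon$, we may therefore assume $n\ge M/\eta^3$.

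*The good event.* Let $\mathcal V$ be the set of nonnegative vectors with $\|v\|_1\le2B$ whose entries are multiples of $\eta^4B/M$. Then $|\mathcal V|=\binom{n+2M/\eta^4}{2M/\eta^4}$. Define $t$ by

$$t^2=2\log\frac{|\mathcal V|+\binom ns}\delta\le C_\eta\big(M\log(en/M)+\log(1/\delta)\big).$$

With probability at least $1-\delta$, (6) holds for every $v\in\mathcal V$, and

$$\Big(\sum_{j\le\ell}\sigma_j(\Phi_S)^2\Big)^{1/2}\le\sqrt\ell\,(\sqrt s+\sqrt m)+t\qquad\text{whenever }|S|=s. \tag{8}$$

Here $\sigma_j$ is the $j$th largest singular value. Indeed, the left side of (8) is 1-Lipschitz and is at most $\sqrt\ell\|\Phi_S\|$. We work on this event.

Suppose that $Z^TZ=I_L$, $\Phi Z=0$ and $\|Z\|_{2,1}\le B$. Write $Z=H+T$, where $H$ contains the $M/\eta^3$ largest rows of $Z$. Put $d_i=\|T_{i,:}\|$ and $\omega=\sum_id_i\le B$. Then

$$d_i\le\eta B/s,\qquad\|T\|_F^2\le\eta^3L.$$

*The small rows.* The vector $d/(\omega+\eta B)$ has entries at most $1/s$ and sum at most 1. It is therefore dominated by a convex combination of the vectors $\mathbf 1_S/s$ with $|S|=s$. The sum of the $\ell$ largest eigenvalues is convex and monotone on symmetric matrices. With $D=\operatorname{diag}(d)$, (8) therefore gives

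$$\sigma_\ell(\Phi D^{1/2})\le(\omega+\eta B)^{1/2}(1+\alpha),\qquad\alpha=\sqrt{m/s}+t/\sqrt{\ell s}.$$

Write $T=D^{1/2}V$ with $\|V\|_F^2=\omega$. Let $P$ be the orthogonal projection onto the vectors $a\in\mathbb R^L$ for which $Va$ is orthogonal to the first $\ell-1$ right singular vectors of $\Phi D^{1/2}$. Its rank is at least $L-\ell+1\ge(1-\eta)L$. Since $B\alpha\le\eta\sqrt{mL}+t$,

$$\|\Phi HP\|_F=\|\Phi TP\|_F\le(\omega+\eta B)(1+\alpha)\le\omega+\eta B+2\eta\sqrt{mL}+2t. \tag{9}$$

*The large rows.* Rounding the row norms of $H$ upwards gives $v\in\mathcal V$ with $\|v\|_1\le B-\omega+\eta B$. The matrix $HP$ is admissible in (6) for this $v$, and

$$\|HP\|_F\ge\|ZP\|_F-\|T\|_F\ge(1-2\eta)\sqrt L.$$

Combining (6) with (9) and dividing by $\sqrt L$, we obtain

$$(1-4\eta)\sqrt m\le(1+2\eta)\sqrt M+10+3t/\sqrt L.$$

For $\eta$ small enough in terms of $\epsilon$, and $C_\epsilon$ large enough, this contradicts (7). □

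Our main recovery result follows.

**Theorem 6** (Uniform RA-WP recovery)**.** *For each $\epsilon\in(0,1]$ there is a constant $C_\epsilon$ with the following property. Let $\Phi$ be Gaussian, with*

$$m\ge(4+\epsilon)k+C_\epsilon\frac{k\log(en/k)+\log(1/\delta)}r. \tag{10}$$

*Then, with probability at least $1-\delta$, RA-WP with parameter $\epsilon/12$ recovers every $X\in\mathcal X_{k,r}$ in polynomial time.*

*Proof:* Let $\epsilon'=\epsilon/12$, $M=\lceil4(1+\epsilon')k\rceil$ and $L=\lceil\epsilon'^2r/8\rceil$. Then $(1+\epsilon')M\le(4+\epsilon)k+2$ and $k\le M\le6k$. Also $\frac kr\log(en/k)\ge1$. For large $C_\epsilon$, (10) therefore implies $M\le n$ and (7) with $\epsilon'$ in place of $\epsilon$. Any $m$ columns of $\Phi$ are almost surely independent, so Theorems 5 and 3 give the result. □

In particular, if $r\gg\log(en/k)$, then $m=(4+\epsilon)k$ suffices, with failure probability $e^{-c_\epsilon kr}$.

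## V. Limits of Uniform MMV Recovery

We now show that signals can be hidden when $m<4k$. Given a joint law $\mathbb P_1$ of $(\Phi,Y)$, let $\mathbb P_0$ be the law under which $Y$ has the same marginal and $\Phi$ is an independent Gaussian matrix. Under $\mathbb P_0$ the equation $\Phi X=Y$ almost surely has no $k$-sparse solution, provided $Y\ne0$. Any decoder that succeeds under $\mathbb P_1$ therefore distinguishes the two laws.

**Definition 2** (Hidden signals)**.** A function $f(\Phi,Y)$ has *coordinate degree* at most $D$ if it is a sum of functions in $L^2(\mathbb P_0)$, each depending only on $Y$ and at most $D$ columns of $\Phi$. A sequence of laws $\mathbb P_1$ is *hidden at degree $D$* if, uniformly over such $f$,

$$|\mathbb E_1f-\mathbb E_0f|\le o(1)\,(\operatorname{Var}_0f)^{1/2}.$$

Coordinate degree was proposed in [19] and developed in [20]. The class contains all polynomials of degree $D$ in $\Phi$, and sums of arbitrary statistics over all sets of $D$ atoms. Being hidden at degree $D\gg\log n$ is commonly taken as evidence of computational hardness. It does not imply hardness in general [21], [22], and no result below assumes that it does.

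To *plant* a random pair $(G,X_{\Lambda,:})\in\mathbb R^{m\times k}\times\mathbb R^{k\times r}$, place the columns of $G$ at $k$ distinct, uniformly random positions $\Lambda$. Fill the rest of $\Phi$ with independent Gaussian columns and set $Y=GX_{\Lambda,:}$. We assume that the law of $(G,Y)$ is invariant under permutations of the columns of $G$.

For $|S|=s$, let $\chi_s$ be the second moment of the likelihood ratio of $(G_S,Y)$, under the reference law in which $G_S$ is Gaussian and independent of $Y$. The next lemma is a standard use of the Efron–Stein decomposition (compare [20]).

**Lemma 7.** *If $f$ has coordinate degree at most $D$, then*

$$|\mathbb E_1f-\mathbb E_0f|^2\le\operatorname{Var}_0f\sum_{s=1}^{\min(D,k)}\Big(\frac{k^2}n\Big)^s\chi_s. \tag{11}$$

*The same holds with $Y$ omitted from both $f$ and $\chi_s$.*

*Proof:* Assume that the sum is finite. Decompose each summand of $f$, conditionally on $Y$, to write $f=\sum_{|S|\le D}f_S(\Phi_S,Y)$, where $f_S$ has mean zero in each $\varphi_i$ with $i\in S$. The components are orthogonal under $\mathbb P_0$, and $f_\emptyset$ has the same mean under both laws.

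Under $\mathbb P_1$, the conditional mean of $f_S$ given $\Lambda$ vanishes unless $S\subset\Lambda$. Hence

$$|\mathbb E_1f_S|\le(k/n)^{|S|}\chi_{|S|}^{1/2}(\mathbb E_0f_S^2)^{1/2}.$$

There are at most $n^s$ sets of size $s$, and Cauchy–Schwarz gives (11). □

For the construction, fix $\gamma>0$ and let $k\to\infty$ with

$$\mu:=m/k\to\mu_0\in(1,4),\qquad n\ge k^{2+\gamma},\qquad\log k\le r=o(k/\log k). \tag{12}$$

Fix $\tau\in(0,1)$ with $4\tau^2>\mu_0$. Constants below may depend on $\mu_0$, $\tau$ and $\gamma$. Put

$$b=1-\tau^2,\qquad\sigma^2=\frac k{k-r},\qquad\Delta=r^2\log k+\sqrt{kr\log k}.$$

Take independent Gaussian matrices $\Xi\in\mathbb R^{k\times r}$, $W\in\mathbb R^{r\times k}$ and $B_0\in\mathbb R^{(m-r)\times k}$, and an independent Haar orthogonal matrix $O\in\mathbb R^{m\times m}$. Let $\Pi$ be the orthogonal projection onto $\operatorname{range}\Xi$, and define

$$A=\tau\Xi^T+\sqrt b\,W,\qquad B=\sigma B_0(I-\Pi),\qquad G=O\begin{bmatrix}A\\B\end{bmatrix},\qquad X_{\Lambda,:}=\Xi(A\Xi)^{-1}. \tag{13}$$

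The rows of $X_{\Lambda,:}$ are almost surely in general position. Since $B\Xi=0$, the observation $Y$ consists of the first $r$ columns of $O$.

The block $B$ is a negatively spiked Gaussian matrix, as used for quiet planting in [23] and for sparse regression in [24]. The block $A=Y^TG$ is exactly Gaussian, so correct atoms correlate with $Y$ just as incorrect ones do.

The difficulty is that $G$ itself must look Gaussian. On $\operatorname{range}\Xi$ it has gain about $\tau\sqrt k$, whereas a Gaussian matrix has gain at least about $\sqrt m-\sqrt k$. These are compatible only if $m<4k$. The next lemma shows that this is the only obstruction at the relevant scale.

**Lemma 8.** *There is an event $\mathcal E_1$ of probability $1-o(1)$, independent of $O$ and invariant under permutations of the $k$ indices, such that*

$$\mathbb P\{G\in\mathcal A,\ \mathcal E_1\}\le e^{C\Delta}\,\mathbb G(\mathcal A)\qquad\text{for every Borel set }\mathcal A.$$

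*Proof:* All densities are relative to $\mathbb G$ unless stated otherwise. We bound the density of $G$ given $\Xi$ by an explicit function $\bar p(G\mid\Xi)$. We then construct a probability density $q(\Xi\mid G)$ such that

$$\mathcal E_1=\{\bar p(G\mid\Xi)\le e^{C\Delta}q(\Xi\mid G)\}$$

has probability $1-o(1)$. Integrating first over $\Xi$ then proves the inequality. The required invariances will be clear from the formulas.

*Step 1: the density of $G$ given $\Xi$.* Let $U=\Xi(\Xi^T\Xi)^{-1/2}$, complete it to an orthogonal matrix $[U,U_\perp]$, and put $F=GU$. The law of $F$ is invariant under left rotations, and $F^TF=(AU)^T(AU)$. Given $\Xi$, the matrix $AU$ has Lebesgue density at most $(2\pi b)^{-r^2/2}$.

The map $F\mapsto F^TF$ sends Lebesgue measure on $\mathbb R^{j\times r}$ to the measure with density $\pi^{jr/2}\det(\cdot)^{(j-r-1)/2}/\Gamma_r(j/2)$, where $\Gamma_r$ is the multivariate gamma function [25]. Using this for $j=r$ and $j=m$, the density of $F$ is at most

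$$b^{-r^2/2}\,2^{(m-r)r/2}\frac{\Gamma_r(m/2)}{\Gamma_r(r/2)}\det(F^TF)^{-(m-r)/2}e^{\|F\|_F^2/2}.$$

For large $m$, Stirling's formula gives

$$\Gamma_r(m/2)/\Gamma_r(r/2)\le(2\Gamma(m/2))^r\le(m/2e)^{mr/2}.$$

Given $\Xi$ and $F$, the columns of $GU_\perp$ are independent, centered and normal. Their variance is $b$ on $\operatorname{range}F$ and $\sigma^2$ on its orthogonal complement. We may therefore take

$$\begin{aligned}\bar p={}&b^{-kr/2}(m/e)^{mr/2}\det(F^TF)^{-(m-r)/2}\exp\Big(\frac{\|F\|_F^2}2-\frac{\tau^2}{2b}\|AU_\perp\|_F^2\Big)\\&\times\sigma^{-(m-r)(k-r)}\exp\Big(\frac{1-\sigma^{-2}}2\|B\|_F^2\Big).\end{aligned} \tag{14}$$

This is a function of $(G,\Xi)$, because $\|AU_\perp\|_F$ and $\|B\|_F$ are the norms of the components of $GU_\perp$ along and orthogonal to $\operatorname{range}F$.

*Step 2: the typical size of $\bar p$.* For fixed $a>0$, call an $r\times r$ matrix *$a$-regular* if it equals $aI+E$ with

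$$\|E\|=o(1),\qquad|\operatorname{tr}E|+\|E\|_F^2=O(\Delta/k).$$

Products and inverses of regular matrices are regular, since $|\operatorname{tr}EE'|\le\|E\|_F\|E'\|_F$. An $a$-regular matrix has trace $ar+O(\Delta/k)$ and log determinant $r\log a+O(\Delta/k)$.

With probability $1-o(1)$, the matrices

$$V_1=\Xi^T\Xi/k,\qquad V_2=A\Xi/k,\qquad V_3=AA^T/k$$

are regular with $a=1,\tau,1$ respectively. Indeed, in each case $\mathbb E\|E\|_F^2=O(r^2/k)$ and $\mathbb E(\operatorname{tr}E)^2=O(r/k)$, so Markov's inequality applies. Also $\|E\|=o(1)$ by the standard singular value bounds for the $k\times2r$ Gaussian matrix $[\Xi,W^T]$.

The matrix $F^TF/k$ is similar to $V_2^TV_2V_1^{-1}$. It follows that

$$\log\det F^TF=r\log(\tau^2k)+O(\Delta/k),\qquad\|F\|_F^2=\tau^2kr+O(\Delta),$$

$$\|AU_\perp\|_F^2=\|A\|_F^2-\|F\|_F^2=bkr+O(\Delta).$$

Moreover, $\|B\|_F^2/\sigma^2$ is chi-squared with $d=(m-r)(k-r)$ degrees of freedom, so it equals $d+O(k\sqrt{\log k})$ with probability $1-o(1)$. The logarithm of the second line of (14) is then

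$$\tfrac d2(\sigma^2-1-\log\sigma^2)+O(r\sqrt{\log k})=O(\Delta).$$

Substituting into (14) gives

$$\log\bar p=\frac{kr}2\Big(\mu\log\frac\mu{\tau^2}-\mu-\log b\Big)+O(\Delta). \tag{15}$$

*Step 3: the density $q$.* Because $\mu_0<4\tau^2$, for large $k$ there is an angle $\vartheta\in(0,\pi)$, bounded away from both endpoints, with

$$|1-e^{i\vartheta}|^2=\mu/\tau^2. \tag{16}$$

This is where the constant 4 enters. Put

$$z=\tau^2+be^{i\vartheta},\qquad T=G^TG/k,\qquad J=(T-zI)(T-\bar zI)/b.$$

The matrix $J$ is real and positive definite. Hence

$$q(\Xi\mid G)=\det(J)^{r/2}\exp\big(-\tfrac12\operatorname{tr}\Xi^T(J-I)\Xi\big)$$

is a probability density in $\Xi$. Since $T\Xi=A^TV_2$,

$$\begin{aligned}\operatorname{tr}\Xi^TJ\Xi&=\frac kb\operatorname{tr}\big(V_2^TV_3V_2-2\operatorname{Re}(z)V_2^TV_2+|z|^2V_1\big)\\&=\frac{kr}b\big(\tau^2-\tau^4+|z-\tau^2|^2\big)+O(\Delta)=kr+O(\Delta).\end{aligned}$$

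Also $\|\Xi\|_F^2=kr+O(\Delta)$. Therefore

$$\log q=\tfrac r2\log\det J+O(\Delta). \tag{17}$$

*Step 4: the determinant.* Let $G_0$ be the Gaussian matrix obtained by stacking $A$ on $B_0$. Let $\nu_\mu$ be the Marchenko–Pastur law on $[(\sqrt\mu-1)^2,(\sqrt\mu+1)^2]$. We use eigenvalue rigidity [26, Theorem 3.3]: with probability $1-o(1)$, for every $j$, the $j$th eigenvalue of $G_0^TG_0/k$ is within $k^{-2/3+o(1)}\min(j,k+1-j)^{-1/3}$ of the corresponding quantile of $\nu_\mu$.

The function $x\mapsto\log|x-z|$ has a bounded Lipschitz constant on $\mathbb R$. Its sum over these eigenvalues is therefore within $k^{o(1)}$ of $k$ times its $\nu_\mu$-mean.

Now $O^TG-\sigma G_0$ has rank at most $2r$, and $\sigma^2=1+O(r/k)$. All the eigenvalues concerned are $O(1)$ with probability $1-o(1)$. By interlacing, replacing $G_0$ with $G$ changes the sum by $O(r)$. Thus

$$\log\det J=2k\int\log|z-x|\,d\nu_\mu(x)-k\log b+O(r+k^{o(1)}). \tag{18}$$

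The Stieltjes transform $h=\int(z-x)^{-1}d\nu_\mu(x)$ has negative imaginary part and satisfies

$$z=\frac1h+\frac\mu{1-h},\qquad\int\log(z-x)\,d\nu_\mu(x)=\frac{\mu h}{1-h}-\log h+\mu\log(1-h).$$

The first identity is the Marchenko–Pastur equation. The second follows from it by comparing derivatives in $z$ and behaviour at infinity.

By (16), $e^{-i\vartheta}$ solves the first equation, which is quadratic in $h$. The other root is $1/(\tau^2e^{-i\vartheta}+b)$, which has positive imaginary part. So $h=e^{-i\vartheta}$. Then $|h|=1$, $\operatorname{Re}\frac h{1-h}=-\frac12$ and $|1-h|^2=\mu/\tau^2$, which gives

$$2\int\log|z-x|\,d\nu_\mu(x)=\mu\log\frac\mu{\tau^2}-\mu.$$

Since $r(r+k^{o(1)})=O(\Delta)$, equations (17) and (18) show that $\log q$ agrees with (15) up to $O(\Delta)$. □

Next we show that small sets of correct atoms reveal little.

**Lemma 9.** *There is a permutation invariant event $\mathcal E_2$ of probability $1-o(1)$, depending only on $\Xi$, and a constant $c>0$ with the following property. For large $k$, the model (13) conditioned on $\mathcal E_1\cap\mathcal E_2$ satisfies*

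$$\chi_s\le4k^{\gamma s/2}\qquad\text{for }1\le s\le ck/r.$$

*Proof:* For a fixed unit vector $e$, the variable $e^T\Pi e$ is distributed as $\sum_{j\le r}g_j^2/\sum_{j\le k}g_j^2$ with $g$ Gaussian. As $r\ge\log k$, chi-squared tail bounds place it within $C\sqrt{r\log k}/k$ of $r/k$ with probability $1-O(k^{-3})$. Apply this to all $e_i$ and $(e_i\pm e_j)/\sqrt2$. With probability $1-o(1)$, every entry of $\Pi-\frac rkI$ then has modulus at most $C\sqrt{r\log k}/k$. Let $\mathcal E_2$ be this last event.

Given $(A,\Xi)$, the rows of $B_S$ are independent $\mathcal N(0,I-E)$, where $E=\sigma^2(\Pi_{SS}-\frac rkI)$. On $\mathcal E_2$ we have $\|E\|_F^2\le Cs^2r\log k/k^2$. For small $c$ and $s\le ck/r$, this gives

$$\|E\|_F^2\le\tfrac12,\qquad m\|E\|_F^2\le\tfrac{\gamma s}2\log k.$$

The conditional likelihood ratio of $B_S$ therefore has second moment

$$\det(I-E^2)^{-(m-r)/2}\le\exp(m\|E\|_F^2)\le k^{\gamma s/2}.$$

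If $B_S$ is replaced by an independent Gaussian matrix, then $G_S$ becomes Gaussian and independent of $Y$, because $A$ is Gaussian. By Jensen's inequality, passing from $(A,\Xi,B_S,O)$ to $(G_S,Y)$ cannot increase the second moment.

Finally, the law conditioned on $\mathcal E_1\cap\mathcal E_2$ is at most twice the original law restricted to $\mathcal E_2$, and it has the same $Y$-marginal. This accounts for the factor 4. □

We can now prove the main lower bound.

**Theorem 10** (Hidden signals below $4k$)**.** *Under (12) there is a constant $c>0$ and a joint law $\mathbb P_1$ of $\Phi$, $X\in\mathcal X_{k,r}$ and $Y=\Phi X$ such that:*

1. *$\mathbb P_1$ is hidden at degree $ck/r$;*
2. *$\mathbb P_1\{\Phi\in\mathcal A\}\le e^{o(kr)}\mathbb G(\mathcal A)$, uniformly over Borel sets $\mathcal A$;*
3. *if $r=o(k^{1/3})$, the law of $\Phi$ is within $o(1)$ of $\mathbb G$ in total variation.*

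*Proof:* Plant the model (13) conditioned on $\mathcal E_1\cap\mathcal E_2$. By Lemma 9, the sum in (11) is at most $4\sum_{s\ge1}k^{-\gamma s/2}=o(1)$. This proves the first claim.

By Lemma 8, the density of $G$, and hence that of $\Phi$, is at most $2e^{C\Delta}$. Since $\Delta=o(kr)$, the second claim follows.

For the third, omit $Y$. The bound of Lemma 9 still holds for $s\le ck/r$. If $r=o(k^{1/3})$, then $\Delta=o(\frac kr\log k)$. For $s>ck/r$ and large $k$, the density bound therefore gives $\chi_s\le2e^{C\Delta}\le4k^{\gamma s/2}$. Now apply Lemma 7 with $D=n$ and $f=\mathbf 1_{\mathcal A}(\Phi)$. □

To compare this with Theorem 6, consider any decoder for $m\sim\mu_0k$, and let $\mathcal A$ be the set of matrices on which it fails for some $X\in\mathcal X_{k,r}$. Suppose that $\mathbb G(\mathcal A)\le e^{-c'kr}$ for some fixed $c'>0$, as holds for RA-WP above $4k$. When $r=o(k^{1/3})$ it is enough to suppose that $\mathbb G(\mathcal A)\to0$. Then the decoder succeeds under $\mathbb P_1$ with probability $1-o(1)$. It thus distinguishes two laws that no function of coordinate degree $ck/r$ separates.

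For greedy methods we can prove failure directly. Call a pursuit *local* if each step selects the unselected index maximizing a measurable function of $\varphi_i$, $Y$ and the previously selected atoms. Ties are broken by a random ordering fixed in advance. This class includes simultaneous OMP, RA-OMP, RA-ORMP and the MUSIC steps of [5], [6].

**Corollary 11.** *Assume (12) and $n\ge k^{3+\gamma}$. Under $\mathbb P_1$, with probability $1-o(1)$, a given local pursuit selects no element of $\Lambda$ in its first $m$ steps.*

*Proof:* Suppose that $i$ is the first correct index selected. The same pursuit, run only on the atoms indexed by $\Lambda^c\cup\{i\}$, selects $i$ at the same step.

If $\varphi_i$ were Gaussian and independent of $Y$, these $n-k+1$ atoms would be exchangeable. The restricted pursuit would then select $i$ within $m$ steps with probability at most $m/(n-k+1)$. By Cauchy–Schwarz and a union bound over $\Lambda$, the probability in question is at most

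$$k\Big(\frac{\chi_1m}{n-k+1}\Big)^{1/2}=O(k^{-\gamma/4}).\qquad□$$

Finally, the second term of (10) has the right order for tests of low coordinate degree, even in the setting of [7].

**Proposition 12.** *Let $k\to\infty$ with $n\ge k^{2+\gamma}$ and $m\le\frac k{8r}\log(n/k^2)$. There is a random $X\in\mathcal X_{k,r}$, independent of the Gaussian matrix $\Phi$, for which the law of $(\Phi,\Phi X)$ is hidden at degree $k/(4r)$.*

*Proof:* Let $U$ be a Haar distributed $k\times r$ matrix with orthonormal columns, conditioned on all its squared row norms being less than $2r/k$. This event has positive probability because equal norm tight frames exist. Plant $(G,U)$ with $G$ an independent Gaussian matrix.

Given $U$, the rows of $(G_S,Y)$ are independent normal vectors, with identity marginal covariances and cross covariance $U_{S,:}$. For $s\le k/(4r)$ we have $\|U_{S,:}\|_F^2\le2rs/k\le\frac12$. By Jensen's inequality,

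$$\chi_s\le\mathbb E\det\big(I-U_{S,:}^TU_{S,:}\big)^{-m}\le e^{4mrs/k}\le(n/k^2)^{s/2}.$$

Lemma 7 completes the proof. □

## VI. Conclusion

Rank removes the logarithmic penalty for all signals in general position at once. RA-WP recovers all of $\mathcal X_{k,r}$ in polynomial time from $(4+\epsilon)k+O_\epsilon(\frac kr\log\frac{en}k)$ Gaussian measurements.

For $n\ge k^{2+\gamma}$ and $\log n\ll r\ll k/\log k$, there are asymptotically three regimes. Below $2k$, not all signals are identifiable. Between $2k$ and $4k$ they are identifiable, but some are hidden at degree $ck/r$. Above $4k$, all of them can be recovered efficiently. The middle regime concerns Gaussian matrices, and algebraic designs such as Vandermonde matrices avoid it in exact arithmetic.

It remains open to derive hardness in the middle regime from a standard complexity assumption, to locate the threshold when $n\le k^2$ or $r$ is proportional to $k$, and to analyse RA-WP in noise.
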